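\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Threshold for Dualization in Lattices\\ Given by Random Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing duality of two antichains is coNP-complete when the lattice is given by its irreducible elements, that is, by a formal context. We ask whether a typical context already carries hard pairs of antichains. Consider an $n\times n$ context whose cells are left blank independently with probability $n^{-\alpha}$, where $\alpha>0$ is a fixed rational number. We show that the answer changes at $\alpha=1/3$. For $\alpha<1/3$, with high probability every 3-CNF formula of size up to a fixed power of $n$ can be efficiently encoded as a duality problem over the lattice of the context. For $\alpha>1/3$, with high probability duality of every pair of antichains can be decided in quasi-polynomial time. The same algorithm gives a dichotomy for contexts whose graphs of blank cells lie in a subgraph-closed class of bounded degeneracy: duality is coNP-complete if the class contains one explicit family of graphs or its transpose, and quasi-polynomial otherwise.
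\end{abstract}

\section{Introduction}

To dualize a monotone Boolean function on a finite lattice is to compute its maximal 0 values from its minimal 1 values. Babin and Kuznetsov~\cite{bk} studied this problem for lattices given by formal contexts. They identified it with the enumeration of minimal hypotheses in learning from positive and negative examples, and proved that its decision version is coNP-complete. For Boolean and, more generally, distributive lattices the problem is quasi-polynomial~\cite{fk,el22}.

The reduction of~\cite{bk} builds the lattice and the function together from a formula. In data analysis the table comes first, and many functions are then considered on the same lattice. It is therefore natural to ask whether the intractability is a property of specially designed tables or of most tables. We fix a random context and let the antichains be chosen afterwards, in the worst possible way.

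Let each cell of an $n\times n$ cross-table be blank with probability $p=n^{-\alpha}$, for a fixed rational $\alpha>0$. We prove that the following statements hold with probability tending to one.
\begin{itemize}
\item If $\alpha<1/3$, then every 3-CNF formula with at most $n^{\alpha/30}$ variables can be transformed in polynomial time into two antichains of the concept lattice that are dual iff the formula is unsatisfiable (Theorem~\ref{thm:hard}).
\item If $\alpha>1/3$, then one deterministic algorithm decides duality of all pairs of antichains in quasi-polynomial time (Corollary~\ref{cor:random}).
\end{itemize}
The threshold is the point where three typical columns cease to have a common blank row. It is not explained by the lattice becoming small: for all $0<\alpha<1$ the lattice has at least $2^{n^{\Omega(1)}}$ elements.

The reason for the threshold is a single family of graphs. Let $F_k$ consist of $k$ disjoint pairs of attributes, $k$ further attributes, and, for every pair and every further attribute, a separate object adjacent to these three. Subgraphs of $F_k$, read as patterns of blanks, encode satisfiability. Our main technical result (Theorem~\ref{thm:main}) is a converse for the contexts that we call thin: if the blanks contain neither $F_k$ nor its transpose for a fixed $k$, and the degeneracy parameter in the definition of thinness is polylogarithmic, then dualization is quasi-polynomial. Random contexts are thin, and so are all contexts whose graph of blanks has bounded degeneracy. For subgraph-closed classes of the latter we obtain a complete dichotomy (Corollary~\ref{cor:dich}).

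The second section translates duality into the language of graphs. The third section proves the intractability result. In the fourth section we introduce thin contexts, and in the fifth we describe and analyze the algorithm.

\subsection{Related work}

The first quasi-polynomial algorithm for Boolean lattices is due to Fredman and Khachiyan~\cite{fk}. It was recently improved in~\cite{egr}, and polynomial time is now excluded under the Exponential Time Hypothesis~\cite{kkw}. Elbassioni obtained quasi-polynomial algorithms for products of lattices of bounded width~\cite{el09} and for distributive lattices~\cite{el22}, the latter improving the subexponential bound of~\cite{bk}. On the negative side, duality is coNP-complete for lattices given by implications with premises of size two~\cite{dn}, and so is the recognition of an implication base of a context~\cite{b26}. All these results either assume algebraic structure or construct the lattice within a reduction. The studies of random tables that we know, such as~\cite{dlmr,kb,sak}, concern the typical numbers of transversals, implications and concepts, and their generation. We are not aware of earlier results on arbitrary monotone functions over a random lattice.

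Our algorithm uses several known ideas. Frequent elements and random witnesses come from~\cite{fk} and were adapted to posets in~\cite{bk}. Polylogarithmic certificates of non-duality appear in~\cite{egm}, and the use of an edge that meets a minimal transversal in a single vertex is as in~\cite{bm}. The marking rule of Lemma~\ref{lem:sample} is the one used for degenerate graphs in~\cite{lpssz}. In Lemma~\ref{lem:count}, part (b) is the count of K\H{o}v\'ari, S\'os and Tur\'an~\cite{kst}, and part (c) follows the kernelization of~\cite{prs}.

\section{Preliminaries}

We use the notation of Formal Concept Analysis~\cite{gw}. The extent and the intent of a concept $A$ of a context $\KK=(G,M,I)$ are denoted by $S_A$ and $T_A$. Concepts are ordered by inclusion of extents and form the lattice $\mathcal{L}(\KK)$. Antichains $\cA,\cB$ of this lattice have property $(*)$ if $A\not\le B$ for all $A\in\cA$, $B\in\cB$. They are \emph{dual} if, in addition, every concept lies above a member of $\cA$ or below a member of $\cB$.

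\medskip
\noindent{\bf Problem:} Duality over $\mathcal{L}(\KK)$\\
\emph{INPUT:} A context $\KK$ and antichains $\cA,\cB\subseteq\mathcal{L}(\KK)$ with property $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

We put $N=|G|+|M|+|\cA|+|\cB|$. Quasi-polynomial time means $2^{(\log N)^{O(1)}}$.

\begin{defn}
The \emph{blank graph} $\Gamma$ of $\KK$ is the bipartite graph with sides $G$ and $M$ in which $g$ and $m$ are adjacent iff $(g,m)\notin I$. For a set $X$ of vertices, $\Gamma(X)$ is the set of vertices with a neighbor in $X$.
\end{defn}

A copy of a bipartite graph always has its objects in $G$ and its attributes in $M$. Exchanging the two sides is called \emph{transposition}. It reverses the lattice and exchanges the roles of $\cA$ and $\cB$.

The sets $S_W\cup T_W$, where $W$ is a concept, are exactly the maximal independent sets of $\Gamma$. Moreover, $A\not\le B$ iff some edge joins $S_A$ to $T_B$. Call the attributes in $\Gamma(S_A)$ the \emph{options} of $A\in\cA$, and the objects in $\Gamma(T_B)$ the \emph{options} of $B\in\cB$.

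\begin{defn}
A \emph{witness} is an independent set of $\Gamma$ that contains an option of every member of $\cA\cup\cB$.
\end{defn}

\begin{prop}
Antichains with property $(*)$ are dual iff there is no witness.
\end{prop}
\begin{proof}
For a concept $W$, we have $A\not\le W$ iff $T_W$ contains an option of $A$, and $W\not\le B$ iff $S_W$ contains an option of $B$. Every witness extends to a maximal independent set.
\end{proof}

In constructions it is enough to give a \emph{system} $(\cS,\cT)$: a family $\cS$ of sets of objects and a family $\cT$ of sets of attributes, with an edge between each $S\in\cS$ and each $T\in\cT$. The concepts generated by these sets satisfy $(*)$ and have the options $\Gamma(S)$ and $\Gamma(T)$. Keeping the minimal concepts of the first family and the maximal ones of the second gives antichains with the same witnesses.

We denote by $\KK(n,p)$ the random context with $n$ objects and $n$ attributes whose blank graph contains each edge independently with probability $p$. Throughout, $p=n^{-\alpha}$ with $\alpha>0$ fixed. We take $\alpha$ rational so that all parameters are computable. ``With high probability'' (w.h.p.) refers to $n\to\infty$.

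\section{Intractability for almost all contexts}

\begin{defn}
The graph $F_k$ has attributes $x_i,\neg x_i,c_j$ and objects $g_{ij}$, where $1\le i,j\le k$. The neighbors of $g_{ij}$ are $x_i$, $\neg x_i$ and $c_j$.
\end{defn}

We begin with a reduction in the spirit of~\cite{bk} in which every object has at most three blanks. Let $\Phi$ be a set of non-tautological clauses over $x_1,\ldots,x_k$. The graph $\Gamma_\Phi$ has the $2k$ literals and the clauses of $\Phi$ as attributes. For each $i$ and each $c\in\Phi$ it has an object $g_{i,c}$, adjacent to $c$ and to those of $x_i,\neg x_i$ that do \emph{not} occur in $c$. Thus $\Gamma_\Phi$ is a subgraph of $F_{\max(k,|\Phi|)}$, and its objects have distinct neighborhoods.

\begin{lem}\label{lem:sat}
Let $\varphi\subseteq\Phi$, and suppose that no literal occurs in all clauses of $\varphi$. The sets $S_i=\{g_{i,c}\mid c\in\varphi\}$, $1\le i\le k$, and the sets $\{c\}$, $c\in\varphi$, form a system in $\Gamma_\Phi$. It has a witness iff $\varphi$ is satisfiable.
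\end{lem}
\begin{proof}
The edge $g_{i,c}c$ joins $S_i$ to $\{c\}$. The options of $S_i$ are $x_i$, $\neg x_i$ and the clauses of $\varphi$. A witness contains a neighbor of every $c\in\varphi$, so it contains no $c\in\varphi$. Hence it contains a literal of every variable. Choose one such literal for each variable and make it true. For $c\in\varphi$, some $g_{i,c}$ is in the witness. This object is not adjacent to the true literal of $x_i$, so that literal occurs in $c$.

Conversely, take the true literals of a satisfying assignment and, for each $c\in\varphi$, an object $g_{i,c}$ such that the true literal of $x_i$ occurs in $c$. This is a witness.
\end{proof}

The assumption on $\varphi$ is harmless, since a formula that violates it is satisfiable. We now move the system into a given context.

\begin{defn}
An induced copy of a graph $F$ in $\Gamma$ is \emph{isolated} by an independent set $Z$ if $Z$ is disjoint from the copy, has no neighbor in it, and is adjacent to every vertex outside the copy that has a neighbor in the copy.
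\end{defn}

\begin{lem}\label{lem:transfer}
Given a copy of $F$ isolated by $Z$ and a system $(\cS,\cT)$ in $F$, one can construct in polynomial time a system in $\Gamma$ that has a witness iff $(\cS,\cT)$ has one in $F$.
\end{lem}
\begin{proof}
Put $Z_G=Z\cap G$, $Z_M=Z\cap M$, and
\begin{align*}
\cS^+&=\{Z_G\cup S\mid S\in\cS\}\cup\{Z_G\cup\{g\}\mid g\in\Gamma(Z_M)\},\\
\cT^+&=\{Z_M\cup T\mid T\in\cT\}\cup\{\{m\}\mid m\in\Gamma(Z_G)\}.
\end{align*}
Every member of $\cS^+$ is joined to every member of $\cT^+$. If $W$ is a witness in $F$, then $W\cup Z$ is a witness for the new system. Conversely, a witness for the new system contains a neighbor of each $m\in\Gamma(Z_G)$, so it avoids $\Gamma(Z_G)$. It then contains a neighbor of each $g\in\Gamma(Z_M)$, so it avoids $\Gamma(Z_M)$. The options that it uses for the sets $Z_G\cup S$ and $Z_M\cup T$ are therefore neighbors of $S$ and $T$ inside the copy.
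\end{proof}

\begin{lem}\label{lem:embed}
Let $\Delta\ge1$ be an integer with $0<\alpha<1/\Delta$, and put $\gamma=\min(\alpha,1-\alpha)/7$. Let $F=F(n)$ have at most $n^\gamma$ vertices, and let its objects have distinct neighborhoods of size at most $\Delta$. A polynomial-time algorithm finds w.h.p.\ a copy of $F$ in the blank graph of $\KK(n,p)$ and a set that isolates it.
\end{lem}
\begin{proof}
We expose the edges in stages. Map the attributes of $F$ to the first attributes of $\Gamma$ and expose all edges at them. An object has a prescribed neighborhood of size at most $\Delta$ among these attributes with probability at least $p^\Delta/2$, for large $n$. Since $np^\Delta$ is a positive power of $n$, w.h.p.\ every required neighborhood occurs. Complete the copy with the first suitable objects and expose their remaining edges. Call a vertex outside the copy a \emph{target} if it has a neighbor in the copy, and \emph{free} otherwise. The expected number of targets is at most $n^\gamma np=o(n)$, so w.h.p.\ each side has at least $2n/3$ free vertices.

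Let $z$ be the least integer with $\nu:=n(1-p)^z\le n^{\alpha+\gamma}$. Then $\nu\sim n^{\alpha+\gamma}$ and $z=O(n^\alpha\log n)=o(\nu)$. Put the first $z$ free objects into $Z$ and expose their edges. W.h.p.\ at least $\nu/2$ free attributes are not adjacent to them. Put the first $z$ of these into $Z$ and expose their edges. Now w.h.p.\ each side has a \emph{pool} of at least $\nu/3$ free vertices outside $Z\cup\Gamma(Z)$. The expected number of targets outside $\Gamma(Z)$ is at most $n^\gamma p\nu\le n^{2\gamma}$, so w.h.p.\ there are at most $n^{3\gamma}$ of them.

Expose the edges between these targets and the pools. A target has no neighbor in the opposite pool with probability at most $e^{-p\nu/3}$, and $p\nu\sim n^\gamma$. So w.h.p.\ each of them has such a neighbor; add the first one to $Z$. The edges between the two pools are still unexposed. The added vertices therefore span an edge with probability at most $n^{6\gamma}p=o(1)$.
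\end{proof}

\begin{thm}\label{thm:hard}
Let $0<\alpha<1/3$. There is a polynomial-time algorithm such that w.h.p.\ the context $\KK=\KK(n,n^{-\alpha})$ has the following property. For every 3-CNF formula $\varphi$ with at most $n^{\alpha/30}$ variables, the algorithm maps $(\KK,\varphi)$ to antichains of $\mathcal{L}(\KK)$ with property $(*)$ that are dual iff $\varphi$ is unsatisfiable.
\end{thm}
\begin{proof}
Let $\Phi$ consist of all non-tautological clauses with at most three literals over $k=\lfloor n^{\alpha/30}\rfloor$ variables. The graph $\Gamma_\Phi$ has $O(k^4)=o(n^{\alpha/7})$ vertices and does not depend on $\varphi$. Apply Lemma~\ref{lem:embed} with $\Delta=3$, and then Lemmas~\ref{lem:sat} and~\ref{lem:transfer}.
\end{proof}

\begin{cor}
Let $0<\alpha<1/3$. Suppose that a polynomial-time algorithm decides duality of all pairs of antichains over $\KK(n,n^{-\alpha})$ with probability at least $3/4$ over the context, for all large $n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. A quasi-polynomial algorithm of this kind would put $\mathrm{NP}$ in bounded-error quasi-polynomial time.
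\end{cor}
\begin{proof}
Given a formula with $k$ variables, sample a context with $n=\lceil k^{30/\alpha}\rceil$ and apply Theorem~\ref{thm:hard}.
\end{proof}

For every $0<\alpha<1$ we may also apply Lemma~\ref{lem:embed} with $\Delta=1$ to a matching, which is the blank graph of a Boolean lattice. Hence w.h.p.\ the random lattice has at least $2^{n^{\Omega(1)}}$ elements, and its duality problem contains Boolean duality on $n^{\Omega(1)}$ variables. In view of~\cite{kkw}, quasi-polynomial time is thus the natural goal for $1/3<\alpha<1$.

\section{Thin contexts}

A graph is \emph{$d$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $d$. Removing such vertices one at a time gives an orientation with all out-degrees at most $d$.

\begin{defn}
Let $d,\sigma$ be positive integers. A context, or its blank graph, is \emph{$(d,\sigma)$-thin} if
\begin{itemize}
\item[(T1)] every subgraph with at most $\sigma$ vertices on one of its sides is $d$-degenerate;
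\item[(T2)] no independent set has more than $\sigma$ objects and more than $\sigma$ attributes.
\end{itemize}
\end{defn}

Every $d$-degenerate graph is $(d,\sigma)$-thin with $\sigma=|G|+|M|$.

\begin{prop}\label{prop:random}
W.h.p.\ $\KK(n,p)$ is $(d,\sigma)$-thin with $d=\lceil40\ln n\rceil$ and $\sigma=\lceil3p^{-1}\ln n\rceil$. If $\alpha>1/3$ and $k>3/(3\alpha-1)$ is fixed, then w.h.p.\ its blank graph contains neither $F_k$ nor its transpose as a subgraph.
\end{prop}
\begin{proof}
Property (T2) fails with probability at most $n^{2\sigma}e^{-p\sigma^2}\le n^{-\sigma}$. If (T1) fails, there is a subgraph of minimum degree above $d$ whose smaller side has at most $\sigma$ vertices. If its larger side has $c$ vertices, it has at least $dc$ edges among at most $\sigma c$ cells. For large $n$ the probability of this is at most
\[
\sum_{c\ge1}n^{2c}(e\sigma p/d)^{dc}\le\sum_{c\ge1}n^{2c}e^{-dc}=o(1).
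\]
The expected number of copies of $F_k$, or of its transpose, is at most $n^{k^2+3k}p^{3k^2}=n^{3k-(3\alpha-1)k^2}=o(1)$.
\end{proof}

In the next two lemmas $\Gamma$ is $(d,\sigma)$-thin, contains no $K_{t,t}$, and $\sigma\ge2t$.

\begin{lem}\label{lem:count}
Let $Y$ be a set of vertices on one side of $\Gamma$.
\begin{itemize}
\item[(a)] Let $|Y|\le a\sigma$ for a positive integer $a$, and let $x\ge1$. At most $|Y|/(ax)$ vertices have more than $2adx$ neighbors in $Y$, and together they send at most $2d|Y|$ edges to $Y$.
\item[(b)] If $0<\theta\le1$ and $|Y|\ge2t/\theta$, then fewer than $t(2/\theta)^t$ vertices have at least $\theta|Y|$ neighbors in $Y$.
\item[(c)] For $r\ge1$ one can find in polynomial time $Y_0\subseteq Y$ with $|Y_0|\le t(r+1)^t$ such that, for every set $Q$ of at most $r$ vertices of the other side, $|Y_0\setminus\Gamma(Q)|\ge t$ or $Y\setminus\Gamma(Q)\subseteq Y_0$.
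\end{itemize}
\end{lem}
\begin{proof}
(a) Let $Y'$ be the set of these vertices, and let $e$ be the number of edges between $Y$ and $Y'$. Splitting $Y$ into $a$ parts and using (T1), we get $e\le d|Y|+ad|Y'|\le d|Y|+e/2$. So $2adx|Y'|\le e\le2d|Y|$.

(b) Each such vertex is a common neighbor of at least a fraction $(\theta/2)^t$ of the $t$-subsets of $Y$, and each $t$-subset has fewer than $t$ common neighbors.

(c) Put $b_i=t(r+1)^{t-i}$ and start with $Y_0=Y$. Suppose $|Y_0|>b_0$. Starting from $J=\emptyset$, add vertices of the other side to $J$ as long as the set $C$ of common neighbors of $J$ in $Y_0$ keeps more than $b_{|J|}$ elements. This stops with $i=|J|<t$, because $b_t=t$. Delete one element of $C$ from $Y_0$. If $Q$ meets $J$, the deleted element lies in $\Gamma(Q)$, so the condition for $Q$ is unaffected. Otherwise at least $b_i-rb_{i+1}\ge t$ remaining elements of $C$ lie outside $\Gamma(Q)$. Repeat until $|Y_0|\le b_0$.
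\end{proof}

Property (T1) says little about sets much larger than $\sigma$. The following lemma replaces such a set by a subset that still represents almost all neighborhoods.

\begin{lem}\label{lem:represent}
Let $r\ge1$, $\Lambda=2dr+t$ and $a=7d\Lambda t(4\Lambda)^t$. For every $E\subseteq M$ one can find in polynomial time a set $U\subseteq E$ with $|U|\le a\sigma$, and at most $a$ objects called \emph{big}, with the following property. For every set $Q$ of at most $r$ objects that are not big, all but at most $a$ objects $g$ satisfy
\begin{equation}\label{eq:rep}
|(\Gamma(g)\cap U)\setminus\Gamma(Q)|\ge t\qquad\text{or}\qquad(\Gamma(g)\cap E)\setminus\Gamma(Q)\subseteq U.
\end{equation}
\end{lem}
\begin{proof}
If $|E|<\Lambda(\sigma+1)$, take $U=E$ and no big objects. Otherwise choose $U_0\subseteq E$ of size $\Lambda(\sigma+1)\le2\Lambda\sigma$. By (T2), applied to $\Lambda$ disjoint blocks of size $\sigma+1$, at most $\Lambda\sigma$ objects have fewer than $\Lambda$ neighbors in $U_0$. Call an object big if it has more than $\sigma$ neighbors in $U_0$. By Lemma~\ref{lem:count}(b) there are fewer than $t(4\Lambda)^t$ big objects.

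For an object $g$ that is not big, let $R_g$ be the set of objects with more than $2d$ neighbors in $\Gamma(g)\cap U_0$. By Lemma~\ref{lem:count}(a), $|R_g|\le|\Gamma(g)\cap U_0|$. Let $G_0$ consist of the objects with fewer than $\Lambda$ neighbors in $U_0$, together with the members of $R_g$ for all $g$ that are not big and have more than $4\Lambda d$ neighbors in $U_0$. The edge bound of Lemma~\ref{lem:count}(a) gives $|G_0|\le\Lambda\sigma+2d|U_0|\le5d\Lambda\sigma$. For each $g\in G_0$ apply Lemma~\ref{lem:count}(c) to $\Gamma(g)\cap E$, and let $U$ be the union of $U_0$ and the resulting sets. Then $|U|\le a\sigma$.

Objects of $G_0$ satisfy~\eqref{eq:rep} by construction. An object outside $G_0\cup\bigcup_{g\in Q}R_g$ has at least $\Lambda-2dr=t$ neighbors in $U_0\setminus\Gamma(Q)$. At most $4\Lambda dr\le a$ objects remain.
\end{proof}

\section{Dualization over thin contexts}

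Fix $k$, and let $\Gamma$ be $(d,\sigma)$-thin and contain neither $F_k$ nor its transpose. Then $\Gamma$ has no $K_{t,t}$ for $t=3k^2$. We may assume $\sigma\ge2t$, since otherwise $\Gamma$ is $(2t,2t)$-thin. Put $\ell=\lceil\log_2N\rceil+2$, so that $Ne^{-\ell}\le1/4$. A quantity is \emph{small} if it is at most $(d\ell)^{O(1)}$, with constants depending only on $k$.

We use the following parameters, where $a$ is given by Lemma~\ref{lem:represent} for the chosen $r$:
\begin{gather*}
D_0=2d\ell,\qquad b=8D_0(D_0+1)\ell^2,\qquad\eps=\frac1{4b},\\
r=16d\ell,\qquad\kappa=64rd,\qquad D=4ad\kappa\ell,\qquad q=8D\ell,\qquad s=q+r+a+tq^t,\\
\delta=\frac{\eps}{10s^2},\qquad\theta=\frac{(\delta/2)^{k^2}}{2k^4},\qquad\eta=\frac{\delta(\theta/2)^t}{2t},\qquad h=\lceil2t/\eta\rceil.
\end{gather*}
All of them and their reciprocals are small.

Let $Z$ be an independent set. It is \emph{extendable} if some witness contains it. A vertex is \emph{live} if it is not in $\Gamma(Z)$. A member of $\cA\cup\cB$ is \emph{open} if $Z$ contains none of its options. If $A\in\cA$ is open, then all of $S_A$ is live, and similarly for $T_B$. A family $\cC$ of open members of $\cA$, or of $\cB$, is \emph{$\xi$-spread} if every live vertex is an option of at most $\xi|\cC|$ of them.

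\subsection{Algorithm}

We describe a deterministic \emph{decoder} that reads the input and a small number of advice bits, and runs in time exponential in a small quantity. We show that if a witness exists, then some advice makes the decoder output one. The duality test runs the decoder on all advice strings and checks each output. The advice may therefore depend on facts that the decoder cannot verify. Wrong advice leads to an aborted run or to a rejected output.

\begin{algorithm}
\caption{Decode$(\Gamma,\cA,\cB,\text{advice})$}
\begin{algorithmic}[1]
\STATE build an extendable set $Z$ and a list of barriers (Lemma~\ref{lem:rounds})
\IF{both pending families are nonempty}
\RETURN the witness of Lemma~\ref{lem:spread}
\ENDIF
\STATE transpose, if necessary, so that no member of $\cA$ is pending
\STATE build an admissible pair $(Z,E)$ (Lemma~\ref{lem:clean})
\WHILE{$E\ne\emptyset$}
\STATE apply Lemma~\ref{lem:capture} repeatedly to return a witness or to halve $E$
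\ENDWHILE
\RETURN $(Z\cap M)\cup(G\setminus\Gamma(Z))$
\end{algorithmic}
\end{algorithm}

The first part of the algorithm removes frequent vertices. If it succeeds on both sides, a random independent set is a witness. Otherwise it leaves sets of frequent attributes, the barriers, which we use to give weights to sets of objects. The second part keeps a set $E$ of candidates for the unknown attributes of one fixed witness. The absence of $F_k$ allows it to recognize attributes of this witness from the weights.

From now on we assume that a witness exists.

\subsection{Random witnesses}

In an oriented graph, $v^+$ denotes the set consisting of $v$ and its out-neighbors.

\begin{lem}\label{lem:sample}
Let $Z$ be independent, and let $V$ be a set of live vertices whose induced subgraph is oriented with out-degrees at most $\Delta\ge1$. Suppose that every open member of $\cA\cup\cB$ has $8\Delta\ell$ options $v\in V$ with pairwise disjoint sets $v^+$. Then a witness can be computed from $Z$, $V$, the orientation, and $(\Delta\ell)^{O(1)}$ advice bits.
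\end{lem}
\begin{proof}
Let $\rho$ be the power of two in $(1/(4\Delta),1/(2\Delta)]$. Mark each vertex of $V$ with probability $\rho$, so that any $j=8\Delta\ell(\Delta+1)$ marks are independent. For this it suffices to evaluate a random polynomial of degree less than $j$ over the smallest field of characteristic two with at least $\max(N,4\Delta)$ elements. Add to $Z$ the marked vertices that have no marked out-neighbor. The resulting set is independent.

Each vertex of $V$ is added with probability at least $\rho(1-\Delta\rho)\ge1/(8\Delta)$. These events are independent for the given options of an open member. So that member stays open with probability at most $e^{-\ell}$, and some polynomial gives a witness. The advice is this polynomial.
\end{proof}

To find disjoint sets we use the greedy bound: if a list has $x$ nonempty sets of size at most $\Delta+1$, and each vertex is in at most $y$ of them, then at least $x/((\Delta+1)y)$ of them are pairwise disjoint.

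\begin{lem}\label{lem:spread}
Given $Z$ and nonempty $2\eps$-spread families $\cC\subseteq\cA$ and $\cD\subseteq\cB$, a witness can be computed with small advice.
\end{lem}
\begin{proof}
Let $M_Z$ be the set of live attributes. Call $A\in\cC$ \emph{sparse} if $|S_A|\le\sigma$ or $|M_Z|\le2\sigma$. By (T1), the edges between $S_A$ and $M_Z$ can then be oriented with out-degrees at most $2d$. If $A$ is not sparse, then by (T2) more than half of $M_Z$ are options of $A$. So at most a fraction $4\eps\le1/2$ of $\cC$ is not sparse.

Draw sparse members $A_1,\ldots,A_b$ uniformly and independently. A live attribute is an option for at least $\ell$ of them with probability at most $(4\eps b)^\ell/\ell!<1/N$. The advice names a choice for which this happens to no live attribute. Put $V=M_Z\cup\bigcup_iS_{A_i}$. Orient the edges at an object as for the first $A_i$ whose extent contains it. All out-degrees are at most $D_0$.

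Let $B\in\cB$ be open. By $(*)$ it has an option $g_i\in S_{A_i}$ for each $i$. An attribute of $g_i^+$ is an option of $A_i$, so each attribute is in fewer than $\ell$ of these sets. The same holds for each object, because $g_i$ has a live neighbor in $T_B$. Thus $b/((D_0+1)\ell)=8D_0\ell$ of the sets are disjoint.

Let $A\in\cA$ be open. It has an option $m_B\in T_B$ for each $B\in\cD$. An object of $m_B^+$ is a live option of $B$, and $m_B$ has a live neighbor in $S_A$. So each vertex is in at most $2\eps|\cD|$ of the sets $m_B^+$, and at least $1/(2\eps(D_0+1))\ge8D_0\ell$ of them are disjoint. Apply Lemma~\ref{lem:sample}.
\end{proof}

\subsection{Barriers}

\begin{defn}
A \emph{$j$-piece} is a set $S_A\setminus(J\cup\Gamma(F))$, where $A\in\cA$, $J\subseteq G$, $F\subseteq M$ and $|J|+|F|\le j$. A set $H$ of at least $h$ attributes is a \emph{barrier} for $Z$ if there is no $(s+1)$-piece $P$ such that $|\Gamma(P)\cap H|\ge\delta|H|$ and $Z\cup P$ is extendable. The barrier \emph{covers} $A\in\cA$ if at least $\eps|H|/2$ of its elements are options of $A$.
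\end{defn}

An $(s+1)$-piece has a description of small length. A barrier remains a barrier when $Z$ grows. Barriers consisting of objects, which cover members of $\cB$, are defined by transposition. A member of $\cA\cup\cB$ is \emph{pending} if it is open and not covered by any barrier recorded so far.

\begin{lem}\label{lem:rounds}
With small advice one can compute an extendable set $Z$ and a small number of barriers such that either one of the two pending families is empty, or both are $2\eps$-spread.
\end{lem}
\begin{proof}
Start with $Z=\emptyset$. While the conclusion fails, perform the following round on a pending family $\cC$ that is not $2\eps$-spread, say $\cC\subseteq\cA$.

Let $H$ be the set of live attributes that are options of more than $\eps|\cC|$ members of $\cC$. While $|H|\ge h$ and $H$ is not a barrier, the advice names a piece $P$ that shows this. Add $P$ to $Z$ and remove $\Gamma(P)$ from $H$. This happens at most $\lceil\ell/\delta\rceil$ times.

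If $H$ has become a barrier, record it. On average a member of $\cC$ has more than $\eps|H|$ options in $H$, so at least a fraction $\eps/2$ of $\cC$ is now covered. If instead $|H|<h$, take a witness containing $Z$ that is a maximal independent set. For each $m\in H$ it contains $m$ or a neighbor of $m$. The advice names such a vertex, and we add it to $Z$. If some $m\in H$ is added, more than a fraction $\eps$ of $\cC$ ceases to be open. Otherwise only objects were added in this round, and $\cC$ has become $\eps$-spread. In this last case the pending family stays $2\eps$-spread until it has lost half of its members.

Between the beginnings of two consecutive rounds on the same side, the pending family therefore loses at least a fraction $\eps/2$ of its members. So there are $O(\ell/\eps)$ rounds.
\end{proof}

By Lemma~\ref{lem:spread} and transposition, it remains to treat the case where no member of $\cA$ is pending. Let $Z_0$ be the set given by Lemma~\ref{lem:rounds}. Among the witnesses containing $Z_0$ fix one whose set $T$ of attributes is inclusion-minimal, and enlarge its set of objects to $S=G\setminus\Gamma(T)$. By minimality, for every $u\in T\setminus Z_0$ there is $A_u\in\cA$ with
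\begin{equation}\label{eq:private}
\Gamma(S_{A_u})\cap T=\{u\}.
\end{equation}
The \emph{weight} $w(P)$ of a set of objects is the maximum of $|\Gamma(P)\cap H|/|H|$ over the recorded barriers $H\subseteq M$, or $0$ if there are none. It is monotone and subadditive, and the decoder can compute it. For every independent $Z\supseteq Z_0$ we have:
\begin{itemize}
\item[(W1)] $w(S_A)\ge\eps/2$ for every open $A\in\cA$;
\item[(W2)] $w(P)<\delta$ for every $(s+1)$-piece $P$ with no neighbor in $T$.
\end{itemize}
Indeed, every open $A$ is covered, and a piece with no neighbor in $T$ is contained in the witness $S\cup T$.

\begin{defn}
A pair $(Z,E)$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $Z_0\subseteq Z\subseteq S\cup T$, the set $E$ consists of live attributes outside $Z$, and $T\subseteq Z\cup E$;
\item[(A2)] every live object with a neighbor in $E$ has weight less than $\eta$;
\item[(A3)] the set of live common neighbors of any two distinct attributes of $E$ has weight less than $\delta$.
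\end{itemize}
\end{defn}

Conditions (A2) and (A3) persist when $Z$ grows and $E$ shrinks. The next lemma is the only place where we need the absence of $F_k$ rather than just of $K_{t,t}$.

\begin{lem}\label{lem:clean}
An admissible pair can be computed with small advice.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:count}(b) and the choice of $h$, the number of objects of weight at least $\eta$ is small. Starting from $Z=Z_0$, add each such object to $Z$ if it lies in $S$, and add one of its neighbors in $T$ otherwise. Let $E$ be the set of all live attributes outside $Z$. Then (A1) and (A2) hold.

Take a maximal family of disjoint pairs that violate (A3). We claim that its size is small. Given this, we remove the elements of these pairs from $E$ and add those that lie in $T$ to $Z$, which gives (A3).

Let $\Pi$ be the set of pairs in the family whose live common neighbors are together adjacent to at least $\delta|H|$ elements of one fixed barrier $H$. It suffices to show $|\Pi|<2t/\theta$. Suppose otherwise, and let $Y$ contain one element of each pair of $\Pi$. By Lemma~\ref{lem:count}(b) and (A2), the live objects with at least $\theta|Y|$ neighbors in $Y$ have total weight at most $\eta t(2/\theta)^t=\delta/2$. Hence for at least a fraction $\delta/2$ of all $(\pi,m)\in\Pi\times H$ we can fix a live object $g(\pi,m)$ that is adjacent to $m$ and to both elements of $\pi$, and has fewer than $\theta|Y|$ neighbors in $Y$.

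Draw $\pi_1,\ldots,\pi_k\in\Pi$ and $m_1,\ldots,m_k\in H$ uniformly and independently. By two applications of Jensen's inequality, all $g(\pi_i,m_j)$ are defined with probability at least $(\delta/2)^{k^2}=2k^4\theta$. If $i\ne i'$, the equality $g(\pi_i,m_j)=g(\pi_{i'},m_{j'})$ requires the first object to be adjacent to the independently drawn pair $\pi_{i'}$, so it has probability less than $\theta$. If $j\ne j'$, it has probability less than $\eta\le\theta$ by (A2). Also, $m_j\in\pi_i$ has probability at most $1/|\Pi|\le\theta$. These events have total probability at most $(k^4/2+k^2)\theta<2k^4\theta$. So for some outcome the $k^2$ objects are defined and distinct, and no $m_j$ lies in any $\pi_i$. Then the $\pi_i$ are distinct, and so are the $m_j$. This is a copy of $F_k$, a contradiction.
\end{proof}

\subsection{Shrinking the set of candidates}

Let $(Z,E)$ be admissible. An attribute $v\in E$ is \emph{forced} if some $s$-piece of weight at least $3\delta$, consisting of live objects, has no neighbor in $E\setminus\{v\}$. The decoder can list the forced attributes by going through all $s$-pieces.

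\begin{lem}\label{lem:forced}
(a) Every forced attribute lies in $T$.

(b) Let $A\in\cA$ be open, let $F\subseteq E$, and let $J$ be the set of objects of $S_A$ with a neighbor in $E\setminus F$. If $|F|+|J|\le s$, then some option of $A$ is forced.
\end{lem}
\begin{proof}
(a) Otherwise the piece has no neighbor in $T$ by (A1), contrary to (W2).

(b) The piece $P_0=S_A\setminus(J\cup\Gamma(F))$ has no neighbor in $Z\cup E$, so $w(P_0)<\delta$. For $v\in F$ the piece $P_v=S_A\setminus(J\cup\Gamma(F\setminus\{v\}))$ is live and has no neighbor in $E\setminus\{v\}$. Every object of $S_A$ outside these pieces lies in $J$ or has two neighbors in $F$. If all $P_v$ had weight less than $3\delta$, then (A2) and (A3) would give
\[
w(S_A)<\delta\,(1+3|F|+|J|+|F|^2/2)\le5s^2\delta=\eps/2,
\]
contrary to (W1). So $w(P_v)\ge3\delta$ for some $v$, and this $v$ is forced. It is an option of $A$ because $P_v\ne P_0$.
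\end{proof}

The next lemma is the main step. We try to build a new witness from the extents of the concepts $A_u$. Objects with few neighbors among the candidates can be handled by Lemma~\ref{lem:sample}, and those with many neighbors are sampled separately. If the attempt fails, the failure reveals many elements of $T$.

\begin{lem}\label{lem:capture}
Let $(Z,E)$ be admissible and let $\emptyset\ne R\subseteq T\setminus Z$. From $(Z,E)$ and small advice one can compute either a witness, or a set $Y$ of attributes such that $|Y\cap R|\ge|R|/\kappa$ and
\[
\text{(i) }\ Y\subseteq T\qquad\text{or}\qquad\text{(ii) }\ |Y|\le|E|/(2\kappa\ell).
\]
\end{lem}
\begin{proof}
Put $\lambda=1/(4q(D+1))$. We may assume that $|R|\ge8(a+\ell/\lambda)+64r^2d$, since otherwise the advice lists $Y=R$.

\medskip
\emph{Step 1: removing frequent vertices.} For $u\in R$ let $S_u=S_{A_u}\setminus\Gamma(u)$. By~\eqref{eq:private}, $S_u\subseteq S$. Draw $\ell/\lambda$ elements of $R$ uniformly and independently, let $X$ be the set of these elements, and put
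\[
Z'=Z\cup X\cup\bigcup_{u\in X}S_u,\qquad E'=E\setminus\bigcup_{u\in X}\Gamma(S_{A_u}).
\]
By~\eqref{eq:private}, the pair $(Z',E')$ is admissible. A fixed set of at least $\lambda|R|$ elements of $R$ misses $X$ with probability at most $e^{-\ell}$. So $X$ can be chosen in such a way that:
\begin{itemize}
\item[(P1)] each attribute of $E'$ is an option of $A_u$ for fewer than $\lambda|R|$ elements $u\in R$;
\item[(P2)] each $B\in\cB$ that is open for $Z'$ has an option in $S_u$ for fewer than $\lambda|R|$ elements $u\in R$.
\end{itemize}
The advice gives $u$ and $A_u$ for all $u\in X$.

\medskip
\emph{Step 2: objects of large degree.} Apply Lemma~\ref{lem:represent} to $E'$ to obtain $U$ and the big objects. Let $L$ be the set of objects with more than $D$ neighbors in $U$, and let $L'$ be the set of attributes with more than $2d$ neighbors in $L$. Lemma~\ref{lem:count}(a) gives $|L|\le|U|/(2a\kappa\ell)\le\sigma$, and a second application gives
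\[
|L'|\le|L|\le|E|/(2\kappa\ell).
\]
If $|L'\cap R|\ge|R|/8$, output $Y=L'$. Otherwise obtain $R'$ from $R$ by deleting $L'$, $X$, and every attribute that is the only neighbor in $T$ of some big object. Then $|R'|\ge3|R|/4$.

Let $C$ be the set of objects $g\in L$ that have exactly one neighbor $u(g)$ in $T$ and for which $u(g)\in R'$. No object of $C$ is big. The map $g\mapsto u(g)$ is at most $2d$-to-one, so $|C|\le2d|R|$. For $Q\subseteq C$ put
\[
E_Q=(E'\setminus\Gamma(Q))\cup u(Q).
\]
Since $\Gamma(Q)\cap T=u(Q)\subseteq E'$, the pair $(Z',E_Q)$ is admissible. Let $\Psi_Q\subseteq T$ be its set of forced attributes. Call $Q$ \emph{blocked} if $\Psi_Q$ meets $u(Q)$.

Call $B\in\cB$ \emph{special} if it has at least $|R|/8$ options in $C$. If there is no special member, take $Q=\emptyset$ and go to Step 4. Otherwise $|C|\ge|R|/8$. Draw $g_1,\ldots,g_r\in C$ uniformly and independently, and let $Q=\{g_1,\ldots,g_r\}$. Each draw is an option of a given special member with probability at least $1/(16d)$. So with probability at least $3/4$, the set $Q$ contains an option of every special member. If $Q$ is blocked with probability less than $1/2$, fix an unblocked $Q$ with this property and go to Step 4.

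\medskip
\emph{Step 3: $Q$ is blocked with probability at least $1/2$.} By symmetry, $u(g_1)\in\Psi_Q$ with probability at least $1/(2r)$. Fix $g_2,\ldots,g_r$ so that this holds for at least $|C|/(2r)\ge|R|/(16r)$ values of $g_1$, and call these values \emph{good}. The advice gives $g_i$ and $u(g_i)$ for $2\le i\le r$. We show that the decoder can now recover $u(g)$ from a good $g$.

For each $g\in L$ the decoder forms
\[
E^g=\bigl(E'\setminus\Gamma(\{g,g_2,\ldots,g_r\})\bigr)\cup\{u(g_2),\ldots,u(g_r)\}.
\]
It looks for the first $s$-piece $P$ of weight at least $3\delta$ that is live for $Z'$ and has no neighbor in $E^g$. If there is one, it puts into $Y$ every $v\in E'$ with $w(P\setminus\Gamma(v))<\delta$. There is at most one such $v$. Indeed, for two of them, $v$ and $v'$, condition (A3) would give
\[
w(P)\le w(P\setminus\Gamma(v))+w(P\setminus\Gamma(v'))+w(P\cap\Gamma(v)\cap\Gamma(v'))<3\delta.
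\]
Hence $|Y|\le|L|$, and (ii) holds.

Let $g$ be good, with $u(g)\notin\{u(g_2),\ldots,u(g_r)\}$. For $Q=\{g,g_2,\ldots,g_r\}$ we have $E^g=E_Q\setminus\{u(g)\}$, and $u(g)$ is forced, so the decoder finds a piece $P$. Its only possible neighbor in $T$ is $u(g)$. By (W2), the $(s+1)$-piece $P\setminus\Gamma(u(g))$ has weight less than $\delta$, so $u(g)\in Y$. Therefore
\[
|Y\cap R|\ge\frac{|R|}{32rd}-r\ge\frac{|R|}{\kappa},
\]
and we output $Y$.

\medskip
\emph{Step 4: $Q$ is not blocked and contains an option of every special member.} The advice gives $Q$ and $u(Q)$, and the decoder computes $\Psi_Q$. If $|\Psi_Q\cap R|\ge|R|/8$, output $Y=\Psi_Q$, which satisfies (i). Otherwise put $Z''=Z'\cup Q\cup\Psi_Q$. This set is independent, because $Z'\cup\Psi_Q$ is contained in $S\cup T$ and avoids $u(Q)$. Let $V$ consist of $U\setminus\Gamma(Q)$ and of all objects outside $L$ that are live for $Z''$. All vertices of $V$ are live for $Z''$. Orient the edges in $V$ from objects to attributes, so that all out-degrees are at most $D$. We check the hypothesis of Lemma~\ref{lem:sample}.

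Let $A\in\cA$ be open for $Z''$, and suppose that it has fewer than $q$ options in $U\setminus\Gamma(Q)$. Let $F$ consist of these options and of $u(Q)$. If an object of $S_A$ has a neighbor in $E_Q\setminus F$, this neighbor lies in $E'\setminus\Gamma(Q)$ but not in $U$. By Lemma~\ref{lem:represent}, the object is then one of at most $a$ exceptions, or it is adjacent to $t$ of the options of $A$ in $U\setminus\Gamma(Q)$. As $\Gamma$ has no $K_{t,t}$, there are at most $a+tq^t$ such objects. Lemma~\ref{lem:forced}(b), applied to $(Z',E_Q)$, shows that $A$ has an option in $\Psi_Q\subseteq Z''$, a contradiction. So $A$ has $q$ options $v\in V$, and their sets $v^+=\{v\}$ are disjoint.

Let $B\in\cB$ be open for $Z''$. Then $B$ is not special. By $(*)$ it has an option $g_u\in S_{A_u}$ for every $u\in R'$. Discard those $u$ with $g_u\in S_u$; by (P2) there are fewer than $|R|/8$ of them. For every other $u$, the only neighbor of $g_u$ in $T$ is $u$, so these objects are distinct. Discard those $u$ with $g_u\in L$; such $g_u$ lie in $C$, so there are fewer than $|R|/8$ of them. Discard also the elements of $\Psi_Q$. At least $|R|/4$ elements $u$ remain. For them $u\notin Z''$, so $g_u$ is live and lies in $V$. By (P1), each vertex is in at most $\lambda|R|$ of the sets $g_u^+$. Hence at least $1/(4\lambda(D+1))=q$ of these sets are disjoint.

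Since $q=8D\ell$, Lemma~\ref{lem:sample} gives a witness.
\end{proof}

\begin{thm}\label{thm:main}
Fix $k$. Suppose that we are given $d$, $\sigma$ and a $(d,\sigma)$-thin context whose blank graph contains neither $F_k$ nor its transpose as a subgraph. Then duality can be decided, and a witness found if there is one, in deterministic time $2^{(d\log N)^{O(1)}}$. The constants depend only on $k$.
\end{thm}
\begin{proof}
Suppose that a witness exists. By Lemmas~\ref{lem:rounds}, \ref{lem:spread} and~\ref{lem:clean}, small advice yields a witness or an admissible pair $(Z,E)$. In the second case put $R=T\setminus Z$. Apply Lemma~\ref{lem:capture} repeatedly with the same pair $(Z,E)$, each time replacing $R$ by $R\setminus Y$. Unless a witness appears, $R$ is empty after at most $\kappa\ell$ applications. The advice tells which of (i) and (ii) holds for each $Y$.

Add the sets of type (i) to $Z$. Keep in $E$ only the attributes outside the new $Z$ that lie in a set of type (ii). The new pair is admissible, and the size of $E$ has been at least halved. After at most $\ell$ such stages $E$ is empty. Then $Z\cap M=T$, and the decoder outputs $S\cup T$.

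The total length of the advice is small. The most expensive operation of the decoder is a pass through the $N^{O(s)}$ pieces. Trying all advice strings and checking the outputs therefore takes the stated time.
\end{proof}

\begin{cor}\label{cor:random}
Let $\alpha>1/3$. There is a deterministic quasi-polynomial algorithm that, w.h.p.\ over $\KK=\KK(n,n^{-\alpha})$, decides duality of all pairs of antichains of $\mathcal{L}(\KK)$. For the same contexts, the dual of every antichain can be enumerated in incremental quasi-polynomial time.
\end{cor}
\begin{proof}
The first statement follows from Proposition~\ref{prop:random} and Theorem~\ref{thm:main}. For the second, let $\cB$ be the set of maximal 0 values found so far. A witness gives a 0 value that lies below no member of $\cB$. Joining object concepts to it, as long as it remains a 0 value, gives a new maximal 0 value.
\end{proof}

By the correspondence in~\cite[Section~4]{bk}, this includes the enumeration of minimal hypotheses for every division of the objects of $\KK$ into positive and negative examples.

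\begin{cor}\label{cor:dich}
Let $\mathcal{G}$ be a subgraph-closed class of bipartite graphs of bounded degeneracy, and consider duality over contexts whose blank graphs lie in $\mathcal{G}$. If $\mathcal{G}$ contains all the graphs $F_k$, or all their transposes, the problem is coNP-complete. Otherwise it can be solved in quasi-polynomial time.
\end{cor}
\begin{proof}
Witnesses show membership in coNP. In the first case use Lemma~\ref{lem:sat} with $\Phi=\varphi$, transposing if necessary. In the second case there is a $k$ such that no member of $\mathcal{G}$ contains $F_k$ or its transpose, and Theorem~\ref{thm:main} applies with constant $d$.
\end{proof}

For example, $F_3$ contains a subdivision of $K_{3,3}$, so dualization is quasi-polynomial for all contexts whose blank graph is planar.

\section{Conclusion}

We have determined, for every fixed rational $\alpha>0$ other than $1/3$, whether the lattice of a typical $n\times n$ context with blank probability $n^{-\alpha}$ carries hard duality problems. For $\alpha<1/3$ it encodes all 3-CNF formulas of size up to a fixed power of $n$. For $\alpha>1/3$ all its monotone functions can be dualized in output quasi-polynomial time. The graphs $F_k$ account for this threshold and for the dichotomy on subgraph-closed classes of bounded degeneracy.

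Our results do not cover the critical value $\alpha=1/3$. For constant $p$ the whole lattice has quasi-polynomial size w.h.p., by (T2), and we do not know whether duality is then polynomial. We have made no attempt to optimize the exponent in Theorem~\ref{thm:main}, and the bound that it gives deteriorates as $\alpha$ approaches $1/3$. We also leave open the classification of subgraph-closed classes of unbounded degeneracy.

\end{document}
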